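# Learning Lexicographic Strategies Is Hard to Approximate within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexicographic strategy compares two objects by inspecting $n$ binary cues in a fixed order and following the first cue on which they differ. We study the problem of finding the order that makes the fewest errors on a sample of comparisons. Schmitt and Martignon gave a greedy algorithm that comes within a factor $n$ of the optimum, while their hardness reduction yields only a logarithmic factor. We show that the greedy algorithm has the optimal exponent: for every $\varepsilon>0$, approximation within $n^{1-\varepsilon}$ is NP-hard, even if the algorithm may output arbitrary real weights on the cues. The same bound follows for proper agnostic learning of decision lists and of halfspaces.

## 1 Introduction

People often decide between two options on the basis of a single reason. Asked which of two cities is larger, a person may first check whether just one is a capital, then whether just one has an airport, and so on, stopping at the first cue that tells them apart. Such rules are called *lexicographic strategies*. They underlie the take-the-best model of human judgment [15], and they are used in preference learning because they are easy to read and apply.

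To learn such a strategy is to learn the order of the cues. If some order agrees with every comparison in the sample, it is easy to find one: choose a cue that is never wrong, set aside the comparisons that it decides, and repeat on the rest. Real samples contain exceptions, such as a small capital. Schmitt and Martignon [21] showed that the same procedure, now choosing the cue that is wrong least often, makes at most $n$ times the optimal number of errors. They also gave a reduction from minimum hitting set, which rules out every constant ratio but cannot give more than a logarithmic one.

Which of these bounds is closer to the truth? Theorem 3.2 states that it is the upper bound. It is NP-hard to distinguish samples on which some order makes at most $n^{\varepsilon}$ errors from samples on which every order, and indeed every weighting of the cues, makes more than $n^{1-\varepsilon}$. Propositions 6.1 and 6.2 give the same gap for decision lists, halfspaces and monotone circuits.

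The proof produces this gap by making a small discrepancy compound. The cues represent possible values of short fingerprints of an assignment to a Boolean formula. A strategy selects a list of values for each fingerprint and pays for the length of its lists. If the formula is satisfiable, one value per fingerprint is enough. If it is far from satisfiable, many listed values must be paired with both values of some variable, which gives a longer list. We then hash these pairs back to a single fingerprint, with almost no collisions, and start again. The lists keep growing until their length is close to the number of possible fingerprints. Since old hash seeds are forgotten, repetition adds little to the size of the instance.

Section 2 reviews earlier results, and Section 3 states the main theorem and defines an intermediate problem on networks of linear maps. Section 4 constructs hard networks, and Section 5 turns them into samples. Section 6 treats other hypothesis classes. The only result used without proof is the PCP theorem.

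## 2 Related work

The closest work is that of Schmitt and Martignon [21], described above. Later studies of lexicographic models include exact and heuristic algorithms [20] and learning from unlabeled choices [13]. We know of no earlier polynomial-factor NP-hardness for lexicographic strategies or decision lists.

For minimizing the errors of a halfspace, Arora, Babai, Stern and Sweedyk [3] and Amaldi and Kann [2] established hardness factors up to $2^{\log^{1-\varepsilon}n}$, assuming that NP has no quasi-polynomial algorithms. A ratio of $O(n)$ is achievable [2]. Feldman, Guruswami, Raghavendra and Wu [14] ruled out every constant ratio for learning conjunctions by halfspaces. For disjunctions, a special case of decision lists, an improper learner attains a ratio of about $n^{1/3}$ [6]; see also [10]. Lower bounds for halfspace learners with unrestricted output rest on average-case or lattice assumptions [9, 22] and are not comparable with ours.

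Our reduction is related to the minimum monotone satisfying assignment problem [1], for which PCP-based reductions give factors of the form $n^{o(1)}$ [11, 12]. Charikar, Naamad and Wirth [7] obtained polynomial factors under the planted dense subgraph conjecture. Their instances also force a set to grow over several rounds, in their case inside a random graph. Chlamtáč, Makarychev and Vakilian [8] proved a near-linear Sherali–Adams integrality gap. Marx [19] used hashing to rule out parameterized approximation.

We borrow three tools. Lemma 4.1 is, up to parameters, the lossless expander of Kalev and Ta-Shma [17], which builds on [16]. Replacing seeds one coordinate at a time comes from the sum-check protocol [18]. The width reduction of Section 4.3 plays the role that composition plays in PCP constructions [5].

## 3 Preliminaries and Definitions

There are $n$ cues, and an object is identified with the set of cues that it has. A *comparison* $A\succ A'$ says that object $A$ should be preferred to $A'$. A *sample* is a finite sequence of comparisons.

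**Definition.** A **lexicographic strategy** is an ordering of the cues. It is correct on $A\succ A'$ if the first cue of $A\triangle A'$ lies in $A$. A **linear strategy** assigns a real weight $w(i)$ to each cue. It is correct if $\sum_{i\in A}w(i)>\sum_{i\in A'}w(i)$.

Every lexicographic strategy is linear: give the $j$th cue weight $2^{-j}$. We allow repeated comparisons only for convenience. They can be made distinct by writing a serial number into both objects, using logarithmically many new cues, and this changes no strategy's verdict.

> **Algorithm 1: Greedy [21]**
> 1. Call a comparison *undecided* if no cue chosen so far separates its objects.
> 2. Append to the order an unused cue that points the wrong way on the fewest undecided comparisons.
> 3. Repeat until all cues are used.

**Proposition 3.1 ([21]).** *Greedy makes at most $n$ times as many errors as the best lexicographic strategy.*

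*Proof.* At any step, consider the first unused cue in an optimal order. Every undecided comparison on which it points the wrong way is an error of that order. So each of the $n$ steps costs at most the optimum. ∎

**Theorem 3.2.** *For every $0<\varepsilon<1/2$, it is NP-hard to distinguish the following cases for a sample on $n$ cues:*

- *some lexicographic strategy makes at most $n^{\varepsilon}$ errors;*
- *every linear strategy makes more than $n^{1-\varepsilon}$ errors.*

We use the PCP theorem in the following form [4, 5]. There is a constant $\gamma>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses. The reduction passes through an intermediate problem.

**Definition.** A **network** over $\mathbb F_p$ is a directed graph without loops. Each vertex $v$ carries a vector space $V_v$ of *labels*, and each arc $v\to v'$ carries a linear map $\pi:V_v\to V_{v'}$. Each vertex also has a linear map $\psi_v:V_v\to\mathbb F_p^3$ and a set $\Phi_v\subseteq\mathbb F_p^3$. A label $y$ is *valid* if $\psi_v(y)\in\Phi_v$. The **size** of the network is its number of vertices and arcs, and its **width** is $\max_v\dim V_v$. A **solution** chooses valid labels $y_v$ such that $\pi y_v=y_{v'}$ on every arc.

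A strategy with few errors will yield the following relaxation of a solution. It depends on an integer $K$ that stays fixed throughout the reduction.

**Definition.** A **$\delta$-system** assigns to each vertex $v$ a set $L(v)$, called its *list*, of between $1$ and $K$ pairs $(\tau,y)$. Here $y$ is a valid label and $\tau$ is a *tag* from an arbitrary set. On every arc we require
$$|\pi L(v)\,\triangle\,L(v')|\le\delta|L(v)|,$$
where maps act on labels and leave tags unchanged.

In particular, every arc satisfies
$$|\pi L(v)|-\delta|L(v)|\;\le\;|L(v')|\;\le\;(1+\delta)|L(v)|.\tag{1}$$

We also use two elementary facts about a map $f$ and finite sets $S,S'$. First, $|f(S)\triangle f(S')|\le|S\triangle S'|$. Second, at most $2(|S|-|f(S)|)$ elements of $S$ *collide*, that is, share their image with another element of $S$.

## 4 Hard networks

Fix a prime $p$ and positive integers $s,u,D,K$ such that
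$$2K\cdot suD<u^s,\qquad \delta_0:=\frac{suD}{p}<1.\tag{2}$$
Their values are chosen in Section 5.

### 4.1 Hashing lists

For a *seed* $\lambda\in\mathbb F_p$ and a polynomial $f\in\mathbb F_p[X]$, let
$$h_\lambda(f)=f\bmod (X-\lambda)^s .$$

**Lemma 4.1 (Lossless hashing, after [17]).** *Let $S$ be a set of at most $2K$ polynomials of degree less than $D$, and let $\lambda$ be uniform in $\mathbb F_p$.*

*(a) $\mathbb E\,|h_\lambda(S)|\ge(1-\delta_0)|S|$.*

*(b) For any random $f\in S$ independent of $\lambda$, there are maps $\mathrm{dec}_\lambda$ such that $\Pr[\mathrm{dec}_\lambda(h_\lambda(f))\ne f]\le\delta_0$.*

In our application there are only polylogarithmically many seeds, while $K$ is close to the number $p^s$ of hash values. Appendix A gives a short proof.

### 4.2 Networks of polylogarithmic width

**Proposition 4.2.** *Let $d\ge2$ and $msd\le D$. From a 3-CNF formula on at most $d^m$ variables one can construct a network of width at most $4msd^2$ and size at most $(m+1)^2(d+p)^{8m}$ with the following properties.*

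*(a) If the formula is satisfiable, the network has a solution.*

*(b) If the network has a $\delta$-system with $\delta\ge\delta_0$, some assignment violates only an $O(dm\delta)$ fraction of the clauses. The implied constant is absolute.*

*The construction takes time polynomial in the two bounds and the length of the formula.*

*Proof.* Index the variables by $i\in\{0,\dots,d-1\}^m$. Let $E\subseteq\mathbb F_p[X]^d$ consist of the $d$ unit vectors and the $p$ vectors
$$b_\lambda=\bigl(1,(X-\lambda)^s,\dots,(X-\lambda)^{s(d-1)}\bigr).$$
A *point* is an element $\rho=(\rho_1,\dots,\rho_m)$ of $E^m$. For $x\in\mathbb F_p^{d^m}$, define the fingerprint
$$x(\rho)=\sum_i x_i\,\rho_1(i_1)\cdots\rho_m(i_m).$$
This is a polynomial of degree less than $msd$. If all entries of $\rho$ are unit vectors, then $x(\rho)$ is a single variable $x_i$, and we identify $\rho$ with $i$.

Each vertex $v$ is specified by a linear function $A_v$ of $x$, and $V_v$ is the image of $A_v$. There are two kinds of vertices.

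- For each quadruple $P$ of points, the vertex $P$ records the four fingerprints.
- For each $P$ and $j\le m$, the vertex $(P,j)$ records the $4d$ fingerprints obtained by replacing the $j$th entry of a point of $P$ by a unit vector.

Whenever $v\ne v'$ and $A_{v'}=\pi A_v$ for a linear map $\pi$, include the arc $v\to v'$ with this map. If the last three points of $P$ are variables, a label at $P$ is valid when it gives them Boolean values that satisfy all clauses on those variables. At the other vertices every label is valid. The bounds on width and size follow by counting. A satisfying assignment $x$ gives the solution $y_v=A_vx$, which proves (a).

For (b), we may assume $dm\delta\le1/12$. Let $M$ be the largest list size at a *diagonal* quadruple $(\rho,\rho,\rho,\rho)$. We first show that every quadruple $P$ satisfies
$$|L(P)|\le(1+12dm\delta)M\le2M.\tag{3}$$

Fix $P$ and $j$. Let $P_\lambda$ be obtained by replacing the $j$th entry of all four points by $b_\lambda$. There are arcs from $(P,j)$ to $P$ and to every $P_\lambda$. By (1), $|L(P,j)|\ge(1-\delta)|L(P)|$. The arc to $P_\lambda$ acts on each of the four groups of $d$ fingerprints by
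$$(a_0,\dots,a_{d-1})\mapsto\sum_{l}(X-\lambda)^{sl}a_l .$$

Draw an element uniformly from $L(P,j)$, and draw $\lambda$ independently. Each of the $4d$ fingerprints takes at most $K$ values, so Lemma 4.1(b) supplies a decoder for it. The sum above determines $h_\lambda(a_0)$. We decode $a_0$, subtract it, divide by $(X-\lambda)^s$, and continue with $a_1$. This recovers the whole element from its image except with probability $4d\delta$. Hence, for some $\lambda$, the image of $L(P,j)$ has size at least $(1-4d\delta)|L(P,j)|$. By (1),
$$|L(P_\lambda)|\ge(1-6d\delta)|L(P)|.$$
Applying this step for $j=1,\dots,m$ ends at a diagonal quadruple. So $M\ge(1-6dm\delta)|L(P)|$, which gives (3).

Now fix $\rho$ attaining $M$. Write $L^\circ=L(\rho,\rho,\rho,\rho)$ and $L^i=L(\rho,i,i,i)$. Say that an element lies *above* $\zeta\in L^\circ$ if it has the same tag and first fingerprint as $\zeta$. Each $\zeta$ defines a Boolean assignment $x^\zeta$: read $x_i^\zeta$ from some element of $L^i$ above $\zeta$, or set it to $0$ if there is none.

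Fix a clause on variables $i_1,i_2,i_3$, and let $L^*=L(\rho,i_1,i_2,i_3)$. Discard $\zeta$ in each of the following cases.

1. No element of $L^*$ lies above $\zeta$. This discards at most $2\delta M$ elements.
2. An element of $L^*$ above $\zeta$ projects outside one of the three lists $L^{i_c}$. Distinct $\zeta$ give distinct projections, so this discards at most $6\delta M$.
3. Two elements of some $L^{i_c}$ lie above $\zeta$. Let $\pi$ be the projection to the diagonal vertex. By (1) and (3), each $c$ accounts for at most $|L^{i_c}|-|\pi L^{i_c}|\le(12dm\delta+2\delta)M$.

For every remaining $\zeta$, the assignment $x^\zeta$ agrees with a valid label in $L^*$ and so satisfies the clause. Averaging over the clauses and over $\zeta$ proves (b). ∎

### 4.3 Reducing the width

We will spend one cue on each label, so the width must come down to about $s$. The next proposition does this a constant factor at a time.

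**Proposition 4.3.** *For every integer $k\ge6$ there is a constant $C>1$ with the following property. Given a network of size at most $H$ and width at most $W\le D-s-3$, one can construct a network of size at most $Cp^CH$ and width at most $s+9+3W/k$ such that:*

*(a) if the old network has a solution, so does the new one;*

*(b) if the new network has a $\delta$-system with $\delta_0\le\delta\le1/C$, the old one has a $C\delta$-system.*

*The construction takes time polynomial in $H$ and $p$.*

*Construction and proof of (a).* Let $\ell=\lfloor W/k\rfloor+3$. Choose coordinates on each $V_v$ so that $\psi_v$ depends on at most the first three. Split the coordinates into $k$ *blocks* $(v,1),\dots,(v,k)$, each of length at most $\ell$, with those three in the first block.

For an arc $e:v\to v'$, write its map as a block matrix $(\pi_{ij})$. Introduce blocks $(e,i,j)$, for $i,j\le k$, to hold partial sums. The relation $\pi y_v=y_{v'}$ is then expressed by the equations
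$$y_{e,i,1}=\pi_{i1}y_{v,1},\qquad y_{e,i,j}=y_{e,i,j-1}+\pi_{ij}y_{v,j}\ \ (j\ge2),\qquad y_{v',i}=y_{e,i,k}.\tag{4}$$
Each involves at most three blocks. Let $\sigma_v$ be the set of blocks of $v$, and let $\sigma_e$ be the set of blocks of $e$, $v$ and $v'$. A *face* is a subset of some $\sigma_v$ or $\sigma_e$, so it has at most $k^2+2k$ blocks.

Read the value $y$ of a block as a polynomial of degree less than $\ell$, and put $M_\lambda y=h_\lambda(X^sy)$. For $z$ of degree less than $s$,
$$z+M_\lambda y=h_\lambda(z+X^sy).\tag{5}$$

The new vertices are triples $(\sigma,J,\lambda)$. Here $\sigma$ is a face, $J\subseteq\sigma$ has at most three blocks, and $\lambda\in\mathbb F_p^{\sigma\setminus J}$. A label is a pair $(y_J,z)$, where $y_J$ gives values to the blocks in $J$ and satisfies the equations (4) contained in $J$, and $z$ is a polynomial of degree less than $s$. If $J=\{(v,1)\}$, validity is inherited from $v$. Otherwise every label is valid. There are two kinds of arcs.

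- **Fold.** For $c\in J$ and $\lambda_c\in\mathbb F_p$, the arc from $(\sigma,J,\lambda)$ to $(\sigma,J\setminus c,(\lambda,\lambda_c))$ maps $(y_J,z)$ to $(y_{J\setminus c},\,z+M_{\lambda_c}y_c)$.
- **Drop.** The arc from $(\sigma,\{c\},\lambda)$ to $(\sigma\setminus c,\emptyset,\lambda)$ maps $(y_c,z)$ to $z$.

The width is at most $s+3\ell$, and the size bound follows from the bound on the size of a face. A solution of the old network gives values to all blocks. Using these values, with
$$z=\sum_{c\in\sigma\setminus J}M_{\lambda_c}y_c,$$
gives a solution of the new network. ∎

Part (b) is proved in Appendix B.

## 5 Lexicographic strategies

We now turn a network into a sample. Suppose the network has size at most $H$ and at most $Q$ labels per vertex. Put $T=\lfloor 2H\ln K/\delta_0\rfloor+1$.

**Definition.** A **chain** consists of nonempty sets of valid labels $L_0(v)\subseteq\dots\subseteq L_T(v)$ at every vertex such that, for every arc $v\to v'$ and every $t<T$,
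$$\pi L_t(v)\subseteq L_{t+1}(v'),\qquad L_t(v')\subseteq\pi L_{t+1}(v).$$

**Lemma 5.1.** *If there is a chain with $|L_T(v)|\le K$ for all $v$, then there is a $3\delta_0$-system.*

*Proof.* The set at a given vertex can grow by a factor exceeding $1+\delta_0$ at most $2\ln K/\delta_0$ times. So there is a $t<T$ at which no set does. On an arc $v\to v'$,
$$|L_t(v')\setminus\pi L_t(v)|\le|L_{t+1}(v)\setminus L_t(v)|\le\delta_0|L_t(v)|$$
and
$$|\pi L_t(v)\setminus L_t(v')|\le\delta_0|L_t(v')|\le\delta_0|L_{t+1}(v)|\le2\delta_0|L_t(v)|.$$
Thus the sets $L_t(v)$, with a single common tag, form a $3\delta_0$-system. ∎

It is convenient to restate the chain conditions label by label. The *requirements* of a valid label $a$ at $v$ are the following sets:

- the singleton $\{(v,a)\}$;
- for each arc $v\to v'$, the set $\{(v',a'):a'\text{ valid},\ a'=\pi a\}$;
- for each arc $v'\to v$, the set $\{(v',a'):a'\text{ valid},\ \pi a'=a\}$.

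Each has at most $Q$ elements. Sets $L_t(v)$ of valid labels form a chain exactly when every $L_0(v)$ is nonempty and, for $t<T$, every requirement of every $a\in L_t(v)$ contains some $(v',a')$ with $a'\in L_{t+1}(v')$.

**Proposition 5.2.** *In time polynomial in $T,H,Q,K$ and $p$, one can construct a sample on $O(THQ)$ cues such that:*

*(a) if the network has a solution, some lexicographic strategy makes at most $H$ errors;*

*(b) if some linear strategy makes at most $K$ errors, the network has a $3\delta_0$-system.*

*Proof.* Create a cue $(t,v,a)$ for each $0\le t\le T$, each vertex $v$ and each valid label $a$ at $v$. Add cues $g_0,\dots,g_r$, where $r=\lceil(T+1)\log_2(2Q)\rceil+1$. The comparisons are:

1. $\{g_j\}\succ\{g_0,\dots,g_{j-1}\}$, for $0\le j\le r$;
2. $\{(0,v,a):a\text{ valid}\}\succ\{g_r\}$, for each $v$;
3. $\{g_0\}\cup(\{t+1\}\times R)\succ\{(t,v,a)\}$, for each $t<T$ and each requirement $R$ of $(v,a)$;
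4. $\{g_0\}\succ\{(T,v,a)\}$, for each $(v,a)$.

Comparisons of the first three types appear $K+1$ times, and those of type 4 appear once.

For (a), let $(y_v)$ be a solution. Place the cues $(t,v,y_v)$ first, in decreasing order of $t$. Follow them by $g_r,\dots,g_0$, and then by all other cues. Types 1 and 2 are decided correctly. In type 3, if $a=y_v$, then $R$ contains a pair from the solution, whose cue at time $t+1$ precedes $(t,v,a)$. If $a\ne y_v$, then $g_0$ precedes $(t,v,a)$. Type 4 is wrong only when $a=y_v$, which happens once per vertex.

For (b), let $w$ make at most $K$ errors, so that it is correct on types 1–3. Type 1 gives $w(g_0)>0$. After scaling to $w(g_0)=1$, it also gives $w(g_r)\ge2^{r-1}\ge(2Q)^{T+1}$. Define
$$L_t(v)=\{a:\ w(t,v,a)>(2Q)^{T-t}\}.$$
By type 2, each $L_0(v)$ is nonempty. Suppose that $t<T$, that $a\in L_t(v)$, and that $R$ is a requirement of $(v,a)$. By type 3, the weights on $\{t+1\}\times R$ sum to more than $(2Q)^{T-t}-1\ge(2Q)^{T-t}/2$. One of them therefore exceeds $(2Q)^{T-t-1}$, so the sets form a chain. Every $a\in L_T(v)$ causes an error of type 4. Hence $|L_T(v)|\le K$, and Lemma 5.1 applies. ∎

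It remains to choose the parameters so that $K$ is close to $Q$, while $H$ and $T$ are much smaller.

*Proof of Theorem 3.2.* Fix an integer $k\ge10/\varepsilon$, and let $C$ be as in Proposition 4.3. Take a formula from the PCP theorem with $N$ variables. We may assume that $N$ is large in terms of $k$. Put
$$d=\lceil\log_2N\rceil,\qquad m=\Bigl\lceil\frac{\log N}{\log d}\Bigr\rceil,\qquad s=22km,\qquad D=8d^4,\qquad I=\lceil\log_2(4d^4)\rceil .$$
Then $m\le s\le d$, and $C^I\le d^c$ for an integer $c$ depending only on $k$. Choose a prime $p$ between $d^{k(c+8)}$ and $2d^{k(c+8)}$, and set
$$u=\lceil p^{1-1/k}\rceil,\qquad K=u^{s-2}.$$
We have $2sD<u$ and $\delta_0\le16d^5p^{-1/k}\le16d^{-c-3}$, so (2) holds. Also, $p^m$ is polynomial in $N$.

Apply Proposition 4.2, then Proposition 4.3 a total of $I$ times, and then Proposition 5.2.

*Size.* The first network has size at most $p^{9m}$. The width reductions multiply this by $p^{O(\log d)}=p^{o(m)}$, so we may take $H=p^{10m}$. The width starts at no more than $4d^4$ and never exceeds that bound. Since $3/k\le1/2$, it ends at no more than
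$$\frac{s+9}{1-3/k}+2^{-I}\cdot4d^4\le(1+7/k)s .$$
So we may take $Q=p^{(1+7/k)s}$. We have $T\le p^{11m}$, and the number of cues is at most $p^{22m}Q$. Add unused cues to make it exactly
$$n=p^{22m}Q=p^{(1+8/k)s}.$$
All these quantities are polynomial in $N$, so the reduction runs in deterministic polynomial time. Moreover,
$$H\le n^{1/k}\le n^\varepsilon,\qquad K\ge p^{(1-2/k)s}\ge n^{1-10/k}\ge n^{1-\varepsilon}.$$

*Correctness.* If the formula is satisfiable, every network in the sequence has a solution, and some lexicographic strategy makes at most $H$ errors.

Conversely, suppose that a linear strategy makes at most $K$ errors. Then the last network has a $3\delta_0$-system. Since $3C^I\delta_0\le48d^{-3}\le1/C$, Proposition 4.3(b) applies at every stage, and the first network has a $48d^{-3}$-system. By Proposition 4.2(b), some assignment violates only an $O(1/d)$ fraction of the clauses. This is less than $\gamma$ for large $N$. ∎

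## 6 Other types of hypotheses

A *decision list* on $\{0,1\}^n$ tests literals in a fixed order and outputs the label attached to the first true one. Every decision list is a halfspace. Because Theorem 3.2 excludes all linear strategies, it gives hardness for both classes at once.

**Proposition 6.1.** *For every $0<\varepsilon<1/2$, it is NP-hard to distinguish labeled samples in $\{0,1\}^n$ on which some decision list makes at most $n^\varepsilon$ errors from those on which every halfspace makes more than $n^{1-\varepsilon}$.*

*Proof.* Start from the sample constructed for Theorem 3.2 with $\varepsilon/2$. In each comparison $A\succ A'$ the two sets are disjoint. Replace it by the positive example $(1_A,1_{A'})$ and the negative example $(1_{A'},1_A)$, in variables $(x,x')$.

An order of the cues gives a decision list that says, for each cue $i$ in turn, "if $x_i$ output 1; if $x_i'$ output 0." This list makes twice as many errors as the order. Conversely, suppose a halfspace with weight vector $(\alpha,\beta)$ and any threshold classifies both examples correctly. Then the linear strategy $\alpha-\beta$ is correct on $A\succ A'$. The factors of two in the dimension and the errors are absorbed by the change in $\varepsilon$. ∎

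This has the usual consequence for agnostic learning. Let $\mathrm{opt}$ be the error of the best decision list. Unless $\mathrm{RP}=\mathrm{NP}$, no learner running in time $\mathrm{poly}(n,1/\eta)$ can output, with probability $2/3$, a halfspace of error at most $n^{1-\varepsilon}\mathrm{opt}+\eta$. To see this, take the sample of Proposition 6.1 with $\varepsilon/3$, and run the learner on the uniform distribution over it, with $1/\eta$ equal to the sample size. Counting the errors of the output distinguishes the two cases. The same argument applies to learning lexicographic strategies.

The chain conditions are monotone, so they can also be checked by a monotone circuit.

**Proposition 6.2.** *For every $0<\varepsilon<1/2$, given a monotone circuit with at most $n$ wires, it is NP-hard to distinguish the case in which it accepts an input with at most $n^\varepsilon$ ones from the case in which it accepts none with at most $n^{1-\varepsilon}$ ones.*

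*Proof.* Use the last network in the proof of Theorem 3.2. The inputs are the triples $(T,v,a)$. For $t<T$, the gate $(t,v,a)$ is the AND, over the requirements $R$ of $(v,a)$, of the OR of $\{t+1\}\times R$. The output is $\bigwedge_v\bigvee_a(0,v,a)$.

Each arc carries a function, so it contributes $O(Q)$ wires per layer. The total is $O(THQ)\le n$. A solution gives an accepted input with at most $H$ ones. On any accepted input the true gates form a chain, so an accepted input with at most $K$ ones gives a $3\delta_0$-system by Lemma 5.1. We conclude as in Theorem 3.2. ∎

## 7 Discussion

Unless $\mathrm P=\mathrm{NP}$, the best exponent in a polynomial-time approximation ratio for lexicographic strategies is $1$, and Greedy attains it. Allowing the learner to weight the cues does not lower this exponent. The hard samples are almost consistent: the best order errs on an inverse-polynomial fraction of them.

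Two questions remain. Our reduction needs the output to be linear, so it does not exclude a better ratio for learners with unrestricted hypotheses. It also does not determine the lower-order factor between $n^{1-\varepsilon}$ and $n$, since the degree of its running time grows as $\varepsilon$ shrinks.

## A Analysis of the hash function

*Proof of Lemma 4.1.* We follow the approach of [17]. Note that (2) implies $su<p$ and $D<p$.

For (a), it suffices to show that every nonempty $S$ contains an $f$ that collides with another element of $S$ for at most $suD$ seeds. Then
$$\mathbb E|h_\lambda(S)|\ge\mathbb E|h_\lambda(S\setminus\{f\})|+1-\delta_0,$$
and (a) follows by induction.

For $G\in\mathbb F_p[Z_0,\dots,Z_{s-1}]$, write $G[f]=G(f,f',\dots,f^{(s-1)})\in\mathbb F_p[X]$. The polynomials $G$ of degree less than $u$ in each variable form a space of dimension $u^s$. For such $G$, the degree of $G[f]$ is less than $suD$, so $G[f]=0$ imposes at most $suD$ linear conditions. By (2), there is a nonzero $G$ of total degree less than $su$ with $G[f]=0$ for all $f\in S$. Choose one of least total degree.

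This $G$ is not constant. Let $Z_r$ be the variable of largest index that occurs in it, and let $G_r=\partial G/\partial Z_r$. Since $\deg G<p$, the polynomial $G_r$ is nonzero. By minimality, $G_r[f]\ne0$ for some $f\in S$. The polynomial $G_r[f]$ has fewer than $suD$ roots.

Let $\lambda$ not be a root. Suppose that $h_\lambda(g)=h_\lambda(f)$ for some $g\in S\setminus\{f\}$. Then $g-f$ vanishes at $\lambda$ to some exact order $e$, with $r<s\le e<p$. For $j\le r$, its $j$th derivative vanishes to order exactly $e-j$.

Expand $G[g]-G[f]$ in powers of these derivatives. The term $G_r[f]\cdot(g-f)^{(r)}$ vanishes to order exactly $e-r$. The other linear terms vanish to higher order, and the nonlinear terms vanish to order at least $2(e-r)>e-r$. Hence $G[g]\ne G[f]$, although both are zero. This contradiction proves (a).

For (b), order $S$ by decreasing probability, and let $\mathrm{dec}_\lambda$ return the first element with the given hash value. In any prefix $S'$ of this order, exactly $|h_\lambda(S')|$ elements are decoded correctly. By (a), the failure probability is at most $\delta_0$ when $f$ is uniform on a prefix. The distribution of $f$ is a mixture of such distributions. ∎

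## B Analysis of the width reduction

*Proof of Proposition 4.3(b).* Let $L$ be a $\delta$-system of the new network. Implied constants depend only on $k$. By taking $C$ large, we may assume that $\delta$ is small in terms of $k$.

Fix a face $\sigma$ and draw $\lambda$ uniformly from $\mathbb F_p^\sigma$. For $J\subseteq\sigma$ with $|J|\le3$, write
$$L_J=L(\sigma,J,\lambda|_{\sigma\setminus J}),\qquad \mu=\mu_\sigma=\mathbb E|L_\emptyset|\ge1 .$$
For random sets, write $S\approx S'$ if $\mathbb E|S\triangle S'|=O(\delta\mu)$. For $J'\subseteq J$, let $f_{J,J'}$ fold the blocks of $J\setminus J'$ using their seeds in $\lambda$. The order of these folds does not matter.

**Step 1: the lists have almost the same expected size.** Let $c\in J$. The list $L_J$ does not depend on $\lambda_c$. Partition it according to the tag and $y_{J\setminus c}$, and apply (5) and Lemma 4.1(a) to each part. This shows that folding $c$ retains at least a $1-\delta$ fraction of the size in expectation. By (1),
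$$\mathbb E|L_{J\setminus c}|\ge(1-2\delta)\,\mathbb E|L_J|.$$
Iterating this, and the defining inequality of a system, gives
$$\mathbb E|L_J|\le\mu+O(\delta\mu),\qquad f_{J,J'}L_J\approx L_{J'}.\tag{6}$$
In particular, $\mathbb E\bigl(|L_J|-|f_{J,\emptyset}L_J|\bigr)=O(\delta\mu)$. So the expected number of elements of $L_J$ that collide under $f_{J,\emptyset}$ is $O(\delta\mu)$.

**Step 2: gluing.** Call a pair $(\tau,z)$ *bad* if it is either

- the image under $f_{J,\emptyset}$ of a colliding element of some $L_J$, or
- the image under $f_{J',\emptyset}$ of an element of some $f_{J,J'}L_J\,\triangle\,L_{J'}$.

By Step 1, the expected number of bad pairs is $O(\delta\mu)$. Call the remaining elements of $L_\emptyset$ *good*. A good element has exactly one preimage in each $L_J$, and the folds map these preimages to one another.

A *full label* is a triple $(\tau,\omega,y)$, where $y$ gives values to all blocks of $\sigma$ and $\omega$ is a polynomial of degree less than $s$. Define
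$$\phi_J(\tau,\omega,y)=\Bigl(\tau,\ y_J,\ \omega+\sum_{c\in\sigma\setminus J}M_{\lambda_c}y_c\Bigr).$$
For each good $(\tau,z)$, read $y_c$ from its preimage in $L_{\{c\}}$, and put $\omega=z-\sum_{c\in\sigma}M_{\lambda_c}y_c$. Let $Y(\lambda)$ be the resulting set of full labels.

The map $\phi_J$ sends each such label to the corresponding preimage in $L_J$, so it injects $Y(\lambda)$ into $L_J$. Consequently, every member of $Y(\lambda)$ satisfies all equations and validity conditions contained in $\sigma$. Since $\mathbb E|Y(\lambda)|\ge\mu-O(\delta\mu)$, (6) gives
$$\phi_JY(\lambda)\approx L_J.\tag{7}$$

**Step 3: removing the dependence on the seeds.** Obtain $\lambda'$ from $\lambda$ by resampling one seed $\lambda_c$. For $J\ni c$, both $L_J$ and $\phi_J$ are the same under $\lambda$ and $\lambda'$.

Suppose that $\xi\in Y(\lambda)$ and $\xi'\in Y(\lambda')$ have the same image under $\phi_{\{c\}}$. For any other block $c'$, the elements $\phi_{\{c,c'\}}\xi$ and $\phi_{\{c,c'\}}\xi'$ belong to $L_{\{c,c'\}}$. Under $\lambda$ they fold to the same good element, so they are equal. Thus $\xi$ and $\xi'$ agree on all blocks. Their common image under $\phi_{\{c\}}$ then forces $\xi=\xi'$. It follows that
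$$|Y(\lambda)\setminus Y(\lambda')|\le|L_{\{c\}}\setminus\phi_{\{c\}}Y(\lambda')|.$$
By (7) and symmetry, $Y(\lambda)\approx Y(\lambda')$.

Resampling the seeds one at a time gives the same conclusion for independent $\lambda$ and $\lambda'$. We can therefore fix $\lambda'$ so that the set $Y_\sigma=Y(\lambda')$ satisfies $Y_\sigma\approx Y(\lambda)$. Then
$$\phi_JY_\sigma\approx L_J,\qquad |Y_\sigma|=(1\pm O(\delta))\mu_\sigma,\qquad 1\le|Y_\sigma|\le K.\tag{8}$$
Make one such choice for every face.

**Step 4: comparing faces.** Let $\sigma'=\sigma\setminus c$, and let $Y$ be the image of $Y_\sigma$ under deletion of the block $c$. Write $\phi'$ for the map $\phi_\emptyset$ of the face $\sigma'$. The drop arcs, together with (1) and (6), give $\mu_{\sigma'}=O(\mu_\sigma)$. Using these arcs and (8) for both faces, we obtain
$$\phi'Y\approx L(\sigma',\emptyset,\lambda|_{\sigma'})\approx\phi'Y_{\sigma'}.$$

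The set $Y\cup Y_{\sigma'}$ is fixed and has at most $2K$ elements. The map $\phi'$ is a composition of $|\sigma'|$ maps of the form (5), with independent seeds. Applying Lemma 4.1(a) to each, as in Step 1, shows that an expected $O(\delta\mu_\sigma)$ elements of this set collide under $\phi'$. The elements of $Y\triangle Y_{\sigma'}$ that do not collide map injectively into $\phi'Y\triangle\phi'Y_{\sigma'}$. Hence
$$|Y\triangle Y_{\sigma'}|=O(\delta\mu_\sigma).\tag{9}$$

**Step 5: the system for the old network.** Give each old vertex $v$ the list $Y_{\sigma_v}$, regarding $(\tau,\omega)$ as the tag. It has between $1$ and $K$ elements, and its labels are valid.

Consider an arc $e:v\to v'$. Let $S$ and $S'$ be the restrictions of $Y_{\sigma_e}$ to $\sigma_v$ and $\sigma_{v'}$. Deleting blocks one at a time and applying (8) and (9) gives
$$|S\triangle Y_{\sigma_v}|+|S'\triangle Y_{\sigma_{v'}}|=O(\delta)\,|Y_{\sigma_e}|.$$
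By (4), the blocks of $v$ determine all blocks of $\sigma_e$. So $|S|=|Y_{\sigma_e}|$ and $S'=\pi S$. For small $\delta$, it follows that $|Y_{\sigma_e}|\le2|Y_{\sigma_v}|$, and therefore
$$|\pi Y_{\sigma_v}\triangle Y_{\sigma_{v'}}|=O(\delta)\,|Y_{\sigma_v}|.$$
The lists form a $C\delta$-system for a sufficiently large $C=C(k)$. ∎
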